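# THE WORST-CASE PRICE OF BATCHING IN GAUSSIAN VARIANCE REDUCTION WITH INDEPENDENT ABSTENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of preference queries can be scored by its expected reduction in Gaussian posterior variance, with each query answered independently with a known probability. Greedy selection is known to obtain a $1-e^{-1/(1+\rho)}$ fraction of the best batch's score, where $\rho$ bounds the signal-to-noise ratio of one comparison. We determine how far the best batch can fall below the best sequential policy. We use the model of that guarantee: Fisher weights are fixed, abstentions are uninformative, and no pair is asked twice.

One batch is always within a factor $1+\rho$ of the sequential optimum. As the budget $b$ grows, this factor is asymptotically tight even for policies that use $o(b)$ adaptively chosen batches. If all pairs share a fixed answer probability $p<1$ and $1/p$ is an integer, the limiting worst-case factor is exactly $1+\rho(1-p)$, again for one batch and for $o(b)$ batches alike. For any fixed common $p\in(0,1)$, integer average batch size $B\ge2$ and $\rho\ge1$, it is $1+\Theta(\rho\min\{pB,1-p\})$. The bounds are information-theoretic, and the hard pools have size and dimension exponential in $b$.

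## 1 INTRODUCTION

A learner that requests comparisons from a labeler must decide how often to wait for replies. Large batches can be labeled in parallel. Single queries let the learner change course when the labeler abstains.

The ANCOR method of Anonymous (2027) makes this choice concrete. Its objective is the expected reduction in posterior variance over a pool of behavior segments, counting only answered comparisons. Its Theorem B.1 shows that a greedy batch achieves a $1-e^{-\gamma}$ fraction of the best batch, where $\gamma=1/(1+\rho)$. Sequential acquisition is offered as a heuristic refinement, and the sequential and batch variants perform similarly in its experiments. This leaves open how much an ideal sequential rule could add, and how many rounds of feedback it would need.

**What one batch can do.** A batch cannot react to abstentions, but the learner can simulate a policy that does. Sampling from such simulations gives an unbiased copy of that policy's average linear estimator. The extra variance is controlled by $\rho$, whatever the budget.

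**What more batches cannot do.** Comparisons can complement one another, because their nuisance components may cancel when the labels are combined. We construct a tree of comparisons in which cancellation comes from answered pairs along one path. A sequential policy extends the path after every answer. A batch must commit to a continuation before knowing whether its first steps were answered.

**Contributions and results.** Assume fixed Fisher weights, independent uninformative abstentions and no repeated queries. For fixed $\rho$ and $b\to\infty$, we obtain the following worst-case ratios of the sequential optimum to the batched optimum. The worst case is over pools of any size and dimension.

| Answer probabilities | Number of batches | Worst-case ratio |
|---|---|---|
| arbitrary | any number from $1$ to $o(b)$ | $1+\rho$ |
| all equal to a fixed $p\in\{\frac12,\frac13,\dots\}$ | any number from $1$ to $o(b)$ | $1+\rho(1-p)$ |
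| all equal to a fixed $p\in(0,1)$ | $\lfloor b/B\rfloor$, fixed integer $B\ge2$ | $1+\Theta(\rho\min\{pB,1-p\})$ for $\rho\ge1$ |

Thus $1/\gamma$ is exactly the worst-case value of sequential selection, and sublinearly many rounds recover none of it. When half the queries are answered, even batches of two can lose a factor of order $\rho$.

### 1.1 Related Work

Greedy guarantees for variance reduction commonly use the submodularity ratio (Das & Kempe, 2011; Bian et al., 2017; Harshaw et al., 2019). Mussmann (2026) studies the remaining risk of greedy selection. In these works every measurement succeeds, so feedback cannot improve the posterior covariance.

For monotone submodular objectives with independent states and a cardinality constraint, the adaptivity gap is $e/(e-1)$ (Asadpour & Nazerzadeh, 2016). Variance reduction is not submodular. The closest applicable result we know is due to Fujii & Sakaue (2019). In our setting it bounds the gap by $(1+\rho)/\beta$, where $\beta$ is a supermodularity ratio that can be of order $1/b$. We remove $\beta$, give a matching lower bound, and extend that bound to $o(b)$ rounds.

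For stochastic submodular cover, guarantees improve quickly with the number of rounds (Agarwal et al., 2019; Ghuge et al., 2021). Esfandiari et al. (2021) bound the rounds needed for adaptive submodular maximization. Their lower bound also uses an exponential ground set, but it relies on correlated states. Our states are independent.

Several of our tools have earlier sources. Hard probing instances built on trees appear in Gupta et al. (2017); see Rubinstein & Singla (2026) for recent gaps under general constraints. The vectors along each path of our tree come from the Helmert matrix (Lancaster, 1965). Rounding a policy's query marginals follows Asadpour & Nazerzadeh (2016). Randomized rounding is established in sparse ridge regression (Xie & Deng, 2020), and determinantal sampling in design and surveys (Dereziński et al., 2020; Loonis & Mary, 2019). Our small-batch simulation is a form of prefetching (Brockwell, 2006).

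## 2 Problem Setting

A pool $\mathcal C=\{1,\dots,n\}$ indexes pairs of segments. Pair $i$ has feature contrast $z_i\in\mathbb R^d$, a fixed Fisher weight $c_i\le1/4$, and scaled contrast $\zeta_i=\sqrt{c_i}z_i$. Given a prior covariance $\Sigma_w\succ0$ and a target matrix $M\succeq0$, answers to the pairs in $\mathcal T$ reduce the variance by

$$g(\mathcal T)=\operatorname{tr}\big((\Sigma_w-\Sigma_{\mathcal T})M\big),\qquad \Sigma_{\mathcal T}=\Big(\Sigma_w^{-1}+\sum_{i\in\mathcal T}\zeta_i\zeta_i^\top\Big)^{-1}.$$

This function is monotone. It is exact for linear Gaussian measurements and is the Laplace surrogate for Bradley–Terry labels. We assume $\zeta_i^\top\Sigma_w\zeta_i\le\rho$ for all $i$. In Anonymous (2027), $M$ is the feature covariance of the pool, $\Sigma_w\preceq\lambda^{-1}I$, and one may take $\rho=\max_i\|z_i\|^2/(4\lambda)$.

Each pair has an independent hidden bit $\xi_i\sim\mathrm{Bernoulli}(p_i)$, with $p_i$ known, that says whether the labeler answers it. An *$r$-round policy* submits at most $r$ disjoint batches of total size at most $b$. It sees each batch's bits before choosing the next. It may randomize, choose batch sizes adaptively, and use unlimited computation.

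Let $Q$ be the submitted set and $A=\{i\in Q:\xi_i=1\}$ the answered set. Let $\mathrm{OPT}_r$ be the maximum of $\mathbb E\,g(A)$ over $r$-round policies. Then $\mathrm{OPT}_1$ is the benchmark of ANCOR's guarantee, and $\mathrm{OPT}_b$ is the sequential optimum. Define

$$\mathrm{Gap}_\rho(b,r)=\sup\ \mathrm{OPT}_b/\mathrm{OPT}_r,$$

where the supremum is over all instances with $\mathrm{OPT}_b>0$. Write $\mathrm{Gap}_{\rho,p}(b,r)$ for the supremum restricted to instances with every $p_i=p$.

Asymptotic notation refers to $b\to\infty$ with $\rho$, $p$ and $B$ fixed. By changing coordinates, we assume $\Sigma_w=I$.

## 3 Methodology

We first convert sequential policies into batched ones, and then construct a pool that limits every such conversion. The lemmas are proved in Appendix A.

### 3.1 BATCHING VIA SIMULATION

Put $a_i=M^{1/2}\zeta_i$. For an array $X=(x_i)_{i\in\mathcal C}$ of vectors in $\mathbb R^d$, let

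$$L(X)=\sum_i\langle a_i,x_i\rangle,\qquad \|X\|^2=\sum_i\|x_i\|^2,\qquad J(X)=\Big\|\sum_i\zeta_ix_i^\top\Big\|_F^2.$$

If $Z$ has columns $(\zeta_i)_{i\in\mathcal T}$, then $I-\Sigma_{\mathcal T}=Z(I+Z^\top Z)^{-1}Z^\top$. Completing the square gives

$$g(\mathcal T)=\max_{X\text{ supported on }\mathcal T}\ \big\{2L(X)-\|X\|^2-J(X)\big\}.\tag{1}$$

The maximizer $X^{\mathcal T}$ satisfies

$$L(X^{\mathcal T})=\|X^{\mathcal T}\|^2+J(X^{\mathcal T})=g(\mathcal T).\tag{2}$$

**Lemma 3.1** (Value of a random set). *Let $R\subseteq\mathcal C$ be random, with $\Pr[i\in R]=q_i$ and $\operatorname{Cov}(\mathbf 1_R)\preceq\tau\operatorname{diag}(q)$ for some $\tau\ge0$. Suppose a fixed array $X$ vanishes wherever $q_i=0$ and, for some $C>0$,*

$$J(X)+(1+\tau\rho)\sum_{i:q_i>0}\|x_i\|^2/q_i\le C\,L(X).$$

*Then $\mathbb E\,g(R)\ge L(X)/C$.*

We apply this to three simulations of the optimal sequential policy. The first matches its query marginals. The second pools $\lfloor1/p\rfloor$ simulated runs whose answered sets are disjoint. The third follows one run while guessing that upcoming queries will go unanswered.

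**Lemma 3.2** (Three simulations). *Let $\rho>0$ and $p\in(0,1)$.*

*(i) For every $b$, $\ \mathrm{Gap}_\rho(b,1)\le1+\rho$.*

*(ii) $\displaystyle\limsup_b\mathrm{Gap}_{\rho,p}(b,1)\le\frac{1+\rho(1-p)}{p\lfloor1/p\rfloor}$.*

*(iii) If $B$ is a positive integer and $pB\le1/4$, then $\displaystyle\limsup_b\mathrm{Gap}_{\rho,p}(b,\lfloor b/B\rfloor)\le\frac{1+2\rho pB}{1-2pB}$.*

### 3.2 A POOL THAT REWARDS LONG CHAINS

Fix $p\in(0,1)$ and give every pair answer probability $p$. Let $m=\lfloor pb\rfloor$, choose an integer $k$ with $1\le k=o(b)$, and put $H=m+k$.

The pairs are indexed by *nodes*. A node is a sequence $v=(j_1,\dots,j_t)$ of positive integers with $1\le t\le m$ and $j_1+\dots+j_t\le b$. There are at least $b$ and fewer than $2^b$ nodes. Write $u\prec v$ if $u$ is a proper prefix of $v$. A *chain* is a set of pairwise comparable nodes. The *height* of $v$ is $h(v)=H-t+1\ge k+1$.

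Take orthonormal vectors $e_0$ and $(e_v)_v$, put $\epsilon^2=\rho/H^2$, and define

$$\nu_v=\sqrt{1-\frac1{h(v)}}\;e_v-\sum_{u\prec v}\frac{e_u}{\sqrt{h(u)(h(u)-1)}},\qquad \zeta_v=\epsilon e_0+\sqrt\rho\,\nu_v,\qquad M=e_0e_0^\top.\tag{3}$$

Every pair carries the same weak signal along $e_0$, together with a nuisance vector $\nu_v$. For incomparable $u,v$, let $h_{uv}$ be the height of the first level at which they differ. The identity $\sum_{j=h+1}^H\frac1{j(j-1)}=\frac1h-\frac1H$ gives

$$\langle\nu_u,\nu_v\rangle+\frac1H=\begin{cases}1,&u=v,\\0,&u\prec v\text{ or }v\prec u,\\1/h_{uv},&\text{otherwise.}\end{cases}\tag{4}$$

In particular, all contrasts have the same norm, and $\|\zeta_v\|^2\le\rho$.

For a set $S$ of nodes, let $G_S$ be the Gram matrix of $(\nu_v)_{v\in S}$, and define

$$\Gamma(S)=\mathbf 1^\top(I+\rho G_S)^{-1}\mathbf 1=\max_{x\in\mathbb R^S}\Big\{2\sum_vx_v-\|x\|^2-\rho\Big\|\sum_vx_v\nu_v\Big\|^2\Big\}\le|S|.\tag{5}$$

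**Lemma 3.3** (Sequential value). *Uniformly over $|S|\le b$, we have $g(S)=(1-o(1))\epsilon^2\Gamma(S)$. Some sequential policy has $\mathbb E\,\Gamma(A)=(1-o(1))pb$.*

#### 3.2.1 Sublinearly Many Batches

The tree has exponentially many paths. However, a path's intersection with the submitted set is determined by at most one query from each batch. With $o(b)$ batches there are only $e^{o(b)}$ such descriptions. This is too few for any path to collect a linear surplus of answers.

**Lemma 3.4** (Few rounds). *If $1\le r_b=o(b)$, then $k$ can be chosen so that, uniformly over $r_b$-round policies,*

$$\mathbb E\,\Gamma(A)\le\frac{(1+o(1))\,pb}{1+\rho(1-p)}.$$

#### 3.2.2 Batches of Fixed Average Size

With small batches, a policy can collect a surplus of answers on one path. We therefore use a deterministic inequality that limits how well side branches can replace missing members of a chain.

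**Lemma 3.5** (Chain inequality). *If a nonempty set $S$ has longest chain of size $\ell$, then*

$$\Gamma(S)\le\Big(\frac1{|S|}+\frac{\rho D}{H^2}\Big)^{-1},\qquad\text{where } D=\frac{(H-\ell)^2}{H+|S|-2\ell}.$$

Even two simultaneous queries can produce an answer pattern that agrees with no path. Counting such events gives the following bound.

**Lemma 3.6** (Small batches). *Let $B\ge2$ be an integer, $\kappa=\min\{pB,1-p\}$ and $k=1$. Uniformly over $\lfloor b/B\rfloor$-round policies,*

$$\mathbb E\,\Gamma(A)\le\frac{(1+o(1))\,pb}{1+\rho\kappa/192}.$$

## 4 Results

Both theorems concern the model of Section 2.

**Theorem 4.1** (One batch versus sublinearly many). *Fix $\rho>0$ and let $1\le r_b=o(b)$. Then $\mathrm{Gap}_\rho(b,1)\le1+\rho$ for every $b$, and*

$$\lim_b\mathrm{Gap}_\rho(b,r_b)=1+\rho.$$

*For every fixed $p\in(0,1)$,*

$$1+\rho(1-p)\le\liminf_b\mathrm{Gap}_{\rho,p}(b,r_b)\le\limsup_b\mathrm{Gap}_{\rho,p}(b,1)\le\frac{1+\rho(1-p)}{p\lfloor1/p\rfloor}.$$

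*In particular, $\mathrm{Gap}_{\rho,p}(b,r_b)\to1+\rho(1-p)$ when $1/p$ is an integer.*

*Proof.* The gaps are nonincreasing in the number of rounds, so Lemma 3.2(i) and (ii) give the upper bounds. Lemmas 3.3 and 3.4 give the lower bound for each $p$. Since $\mathrm{Gap}_\rho\ge\mathrm{Gap}_{\rho,p}$, letting $p\downarrow0$ gives the first limit. □

**Theorem 4.2** (Fixed average batch size). *Fix $\rho\ge1$, $p\in(0,1)$ and an integer $B\ge2$. With $\kappa=\min\{pB,1-p\}$,*

$$1+\frac{\rho\kappa}{192}\le\liminf_b\mathrm{Gap}_{\rho,p}(b,\lfloor b/B\rfloor)\le\limsup_b\mathrm{Gap}_{\rho,p}(b,\lfloor b/B\rfloor)\le1+8\rho\kappa.$$

*Proof.* Lemmas 3.3 and 3.6 give the lower bound. For the upper bound we use Lemma 3.2.

If $pB\le1/4$, part (iii) gives at most $1+4pB(1+\rho)\le1+8\rho pB$. Otherwise part (i) gives $1+\rho\le1+4\rho pB$.

If $p>3/4$, part (ii) gives $1+(1+\rho)(1-p)/p\le1+4\rho(1-p)$. Otherwise part (i) gives $1+\rho\le1+4\rho(1-p)$. □

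**Pool covariance.** The lower bounds persist when $M$ must be the feature covariance of the pool, as in ANCOR. Take a zero prior mean and $\lambda=1$, so that $c_v=1/4$. Choose scalars $s_v$ with mean zero and mean square one, and give pair $v$ the two segment features $\Lambda s_ve_0\pm\zeta_v$. Its scaled contrast is $\zeta_v$, and the pool covariance is

$$\Lambda^2e_0e_0^\top+\frac1n\sum_v\zeta_v\zeta_v^\top.$$

Each $\mathrm{OPT}_r$ is continuous and positively homogeneous in $M$. For each $b$, letting $\Lambda\to\infty$ therefore recovers the ratios of instance (3).

**Size of the effect.** ANCOR sets $\lambda$ to $0.01$ times the mean squared contrast norm. For contrasts of equal norm, this gives $\rho=25$. The limits in Theorem 4.1 are then $26$ for arbitrary answer probabilities and $13.5$ for $p=1/2$. These are worst-case values and do not predict performance on ANCOR's much smaller pools.

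## 5 Conclusion

With fixed Fisher weights, independent uninformative abstentions and no repeated queries, sequential selection improves variance reduction by a worst-case factor of exactly $1+\rho$. Any fixed improvement on that factor requires a number of rounds linear in the budget.

Our upper bounds simulate an optimal policy, and we make no running-time claim for them. We have not determined the exact constant when $1/p$ is not an integer, or the number of rounds needed for pools of polynomial size. Informative ties and label-dependent weights, both used in ANCOR's implementation, lie outside the model.

## A DEFERRED PROOFS

It suffices to consider deterministic policies when bounding or simulating an optimum. Both $g$ and $\Gamma$ are monotone. By allowing empty batches and padding the last round, we may assume that such a policy submits exactly $\min\{b,n\}$ pairs.

Order each batch in a fixed way and number the queries in order of submission. When all $p_i=p$, the successive bits are independent $\mathrm{Bernoulli}(p)$ variables. On instance (3), every policy therefore has $|A|\sim\mathrm{Bin}(b,p)$.

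### A.1 PROOF OF LEMMA 3.1

Discard the indices with $q_i=0$ and set $\widehat x_i=x_i\mathbb 1\{i\in R\}/q_i$. Then

$$\mathbb E\,L(\widehat X)=L(X),\qquad \mathbb E\|\widehat X\|^2=\sum_i\|x_i\|^2/q_i.$$

Let $F\succeq0$ be the Gram matrix of the matrices $\zeta_ix_i^\top/q_i$. Then

$$\mathbb E\,J(\widehat X)=J(X)+\operatorname{tr}\big(F\operatorname{Cov}(\mathbf 1_R)\big)\le J(X)+\tau\sum_iq_iF_{ii}\le J(X)+\tau\rho\sum_i\frac{\|x_i\|^2}{q_i}.$$

Using $\widehat X/C$ in (1) gives $\mathbb E\,g(R)\ge2L(X)/C-L(X)/C$. □

### A.2 PROOF OF LEMMA 3.2

**Part (i).** Let $Q$ and $A$ come from an optimal sequential policy, and put $\pi_i=\Pr[i\in Q]$. Whether $i$ is submitted is determined by the other bits, so $q_i:=\Pr[i\in A]=p_i\pi_i$. Also $\sum_i\pi_i=b':=\min\{b,n\}$.

We use two published facts.

- Every vector in $[0,1]^n$ with integer sum $b'$ is the diagonal of a real orthogonal projection of rank $b'$ (Horn, 1954).
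- For any such projection $\Pi$, there is a random set $\mathcal T$ of size $b'$ with $\Pr[S\subseteq\mathcal T]=\det\Pi_S$ for all $S$ (Lyons, 2003).

Choose $\Pi$ with diagonal $\pi$ and submit $\mathcal T$. Its answered part $R$ has inclusion probabilities $q_i$, and

$$\operatorname{Cov}(\mathbf 1_R)=\operatorname{diag}(q)-\big(p_ip_j\Pi_{ij}^2\big)_{ij}\preceq\operatorname{diag}(q),$$

by the Schur product theorem.

Take $X=\mathbb E\,X^A$. By (2), $L(X)=\mathrm{OPT}_b$. Convexity gives $J(X)\le\mathbb E\,J(X^A)$. Since $x_i^A$ vanishes unless $i\in A$, Cauchy–Schwarz gives $\|x_i\|^2\le q_i\,\mathbb E\|x_i^A\|^2$. By (2) again, Lemma 3.1 applies with $\tau=1$ and $C=1+\rho$. Hence $\mathrm{OPT}_1\ge\mathrm{OPT}_b/(1+\rho)$.

**Two estimates for the remaining parts.** Let $A_1,\dots,A_K$ be fixed disjoint sets and $0<q\le1/K$. Let $R$ keep each member of their union independently with probability $q$. Then

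$$\mathbb E\,g(R)\ge\frac{q}{1+\rho(1-q)}\sum_{j=1}^Kg(A_j).\tag{6}$$

To see this, take $X=K^{-1}\sum_jX^{A_j}$. Convexity gives $J(X)\le K^{-1}\sum_jJ(X^{A_j})$, and disjointness gives $\|X\|^2=K^{-2}\sum_j\|X^{A_j}\|^2$. By (2), Lemma 3.1 applies with $\tau=1-q$ and $C=(1+\rho(1-q))/(Kq)\ge1$.

Next, (1) gives $g(\mathcal T)\le\sum_{i\in\mathcal T}\|a_i\|^2$ and $g(\{i\})\ge\|a_i\|^2/(1+\rho)$. When all $p_i=p$, we have $\mathrm{OPT}_b\ge p\,g(\{i\})$, so

$$g(\mathcal T)\le\frac{(1+\rho)|\mathcal T|}{p}\,\mathrm{OPT}_b.\tag{7}$$

Thus, for sets of size $O(b)$, discarding an event of probability $e^{-\Omega(b)}$ costs $o(1)\mathrm{OPT}_b$, uniformly over instances.

**Part (ii).** Put $K=\lfloor1/p\rfloor$. Independently give each pair one of the colors $1,\dots,K$, each with probability $p$, or no color with the remaining probability. For each $j$, simulate an optimal sequential policy, treating a pair as answered exactly when it has color $j$. The answered sets $A_j$ of these runs are disjoint, and $\mathbb E\,g(A_j)=\mathrm{OPT}_b$.

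Fix $\eta\in(0,1)$. Form $U$ by keeping each member of $\bigcup_jA_j$ independently with probability $\eta$. Submit $U$ if $|U|\le b$, and otherwise submit nothing.

Each $|U\cap A_j|$ is stochastically dominated by $\mathrm{Bin}(b,\eta p)$. Since $Kp\le1$, Hoeffding's inequality gives

$$\Pr[|U|>b]\le K\exp\big(-2(1-\eta)^2p^2b\big).$$

The true bits are independent of the simulation. Conditional on the colors, the set $\{i\in U:\xi_i=1\}$ therefore satisfies (6) with $q=\eta p$. Since $|U|\le Kb$, (7) yields

$$\frac{\mathrm{OPT}_1}{\mathrm{OPT}_b}\ge\frac{K\eta p}{1+\rho(1-\eta p)}-o(1).$$

Let $b\to\infty$ and then $\eta\uparrow1$.

**Part (iii).** Put $\eta=1-2pB$. Mark each pair *live* independently with probability $\eta$. Set $\xi_i'=\xi_i$ for live pairs, and draw $\xi_i'$ privately from $\mathrm{Bernoulli}(p)$ for the others. The vector $\xi'$ has the law of $\xi$ and is independent of the marks. Let $Q'$ and $A'$ be the submitted and answered sets of an optimal sequential policy run on $\xi'$.

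Simulate this run. Whenever it needs the bit of a live pair that has not been submitted, continue provisionally, guessing zero for every unknown live bit. Stop when $B$ such pairs have been met or the policy halts. Submit those pairs, record their bits, and resume the simulation from the first guess.

There are three kinds of batch.

1. The batch contains an answer. All guesses before its first answered pair were correct, so that pair belongs to $A'$.
2. The batch consists of $B$ abstentions. All its pairs belong to $Q'$.
3. The batch consists of fewer than $B$ abstentions. The simulation then ends.

The number of batches is therefore at most $|A'|+|Q'\cap\text{live}|/B+1$. The two random counts are dominated by $\mathrm{Bin}(b,p)$ and $\mathrm{Bin}(b,\eta)$, and $pb+\eta b/B=b/B-pb$. By Hoeffding's inequality, more than $\lfloor b/B\rfloor$ batches are needed with probability $e^{-\Omega(b)}$.

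Stop after $\lfloor b/B\rfloor$ batches, which also enforces the query budget. If the simulation finishes, the answered set contains $A'\cap\text{live}$. Applying (6) with $K=1$ and $q=\eta$, and then (7), gives

$$\frac{\mathrm{OPT}_{\lfloor b/B\rfloor}}{\mathrm{OPT}_b}\ge\frac{\eta}{1+\rho(1-\eta)}-o(1).\qquad\square$$

### A.3 PROOF OF LEMMA 3.3

The Gram matrix of $(\zeta_v)_{v\in S}$ is $\rho G_S+\epsilon^2\mathbf 1\mathbf 1^\top$. The Sherman–Morrison formula gives

$$g(S)=\epsilon^2\,\mathbf 1^\top\big(I+\rho G_S+\epsilon^2\mathbf 1\mathbf 1^\top\big)^{-1}\mathbf 1=\frac{\epsilon^2\Gamma(S)}{1+\epsilon^2\Gamma(S)}.$$

Since $\epsilon^2\Gamma(S)\le\rho b/H^2=o(1)$, the first claim follows.

For the second, start at the empty sequence. Query the children of the current sequence in increasing order, and move to the first one that is answered. Stop after $m$ answers or $b$ queries. The $t$-th query has coordinate sum $t$, so it is a node.

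The answered set is a chain of size $\ell$, distributed as $\min\{m,\mathrm{Bin}(b,p)\}$. By (4), $G_A=I-\mathbf 1\mathbf 1^\top/H$, so

$$\Gamma(A)=\frac{\ell}{1+\rho(1-\ell/H)}.$$

We have $\ell\le H=(1+o(1))pb$ and $\ell/H\to1$ in probability. Taking expectations completes the proof. □

### A.4 PROOF OF LEMMA 3.4

Write $r=r_b$ and $\omega=(r/b)\log(eb/r)$. Then $\omega\to0$ and $\omega\ge1/b$. Choose $k=\lceil\omega^{1/4}b\rceil$, so that $k=o(b)$ and $k\to\infty$.

**No path has a large surplus.** For a node $v$, let

$$Y_v=\sum_{u\prec v,\ u\in Q}\frac{\xi_u-p}{\sqrt{h(u)(h(u)-1)}}.$$

We claim that $\max_v|Y_v|\to0$ in probability, uniformly over policies.

Fix a set $\mathcal I\subseteq\{1,\dots,b\}$ of at most $r$ query numbers. In each batch, find the first query whose number is in $\mathcal I$. If there is one, select it and all its ancestors in that batch. Let $Y(\mathcal I)$ be the sum of $(\xi_u-p)/\sqrt{h(u)(h(u)-1)}$ over all selected nodes.

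The selection in each batch is determined before its bits are revealed. Hence $Y(\mathcal I)$ is a sum of $b$ martingale differences, each lying in a predictable interval of length at most $1/k$. The Azuma–Hoeffding inequality gives

$$\Pr\big[|Y(\mathcal I)|>\delta\big]\le2\exp(-2\delta^2k^2/b).$$

In every realization, each $Y_v$ equals some $Y(\mathcal I)$. Indeed, take from each batch the number of the deepest proper ancestor of $v$ that it contains, if any. There are at most $(eb/r)^r=e^{\omega b}$ sets $\mathcal I$. For every fixed $\delta>0$, a union bound gives

$$\Pr\Big[\max_v|Y_v|>\delta\Big]\le2\exp\big(\omega b-2\delta^2\sqrt\omega\,b\big)\to0.$$

**A dual bound.** For any vectors $y$ and $\theta$, we have $-\|y\|^2\le\|\theta\|^2-2\langle\theta,y\rangle$. Apply this in (5) with $y=\sqrt\rho\sum_vx_v\nu_v$, and maximize over each $x_v$ separately:

$$\Gamma(A)\le\|\theta\|^2+\sum_{v\in A}\big(1-\sqrt\rho\,\langle\theta,\nu_v\rangle\big)^2.\tag{8}$$

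Choose

$$\theta=\alpha\sum_{u\in Q}\frac{\xi_u-p}{1-p}\,e_u,\qquad \alpha=\frac{\sqrt\rho\,(1-p)}{1+\rho(1-p)}.$$

For $v\in A$,

$$\langle\theta,\nu_v\rangle=\alpha\Big(\sqrt{1-1/h(v)}-\frac{Y_v}{1-p}\Big).$$

With probability $1-o(1)$, this is $\alpha+o(1)$ simultaneously for all $v\in A$, and $|A|=(1+o(1))pb$. On that event,

$$\|\theta\|^2=\alpha^2\Big(|A|+(b-|A|)\frac{p^2}{(1-p)^2}\Big)=(1+o(1))\frac{\alpha^2pb}{1-p}.$$

Substitution in (8) gives

$$\Gamma(A)\le pb\Big(\frac{\alpha^2}{1-p}+(1-\sqrt\rho\,\alpha)^2+o(1)\Big)=\frac{(1+o(1))\,pb}{1+\rho(1-p)}.$$

The remaining event contributes $o(b)$ to the expectation because $\Gamma(A)\le b$. □

### A.5 PROOF OF LEMMA 3.5

For a real vector $x$ indexed by nodes, put $\sigma(x)=\sum_vx_v$. By (4),

$$E(x):=\Big\|\sum_vx_v\nu_v\Big\|^2+\frac{\sigma(x)^2}H=\sum_vx_v^2+\sum_{(u,v)\text{ incomparable}}\frac{x_ux_v}{h_{uv}},\tag{9}$$

where the last sum is over ordered pairs. In particular, $E(x)\ge0$.

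A *forest of height $h$* is a union, possibly empty, of subtrees rooted at siblings of height $h$. Nodes of length one count as siblings. For a set $S$ in such a forest, with longest chain of size $\ell$, write

$$y=h-\ell,\qquad t=|S|-\ell,\qquad D_h(S)=\frac{y^2}{y+t}.$$

Here $k\le h\le H$, and $y\ge k\ge1$ because all nodes have height at least $k+1$. We prove by induction on $h$ that

$$\sigma(x)^2\le\big(h-D_h(S)\big)E(x)\qquad\text{for every }x\text{ supported on }S.\tag{10}$$

This is trivial for empty $S$, which covers the base case $h=k$.

**One subtree.** Suppose $S$ lies in a single subtree with root $u$. Let $S'=S\setminus\{u\}$, let $x'$ be the restriction of $x$ to $S'$, and put $D'=D_{h-1}(S')$. By (9), $E(x)=x_u^2+E(x')$.

If $u\in S$, removing it leaves $y$ and $t$ unchanged, so $D_h(S)=D'$. Induction and Cauchy–Schwarz give

$$\sigma(x)^2\le\Big(|x_u|+\sqrt{(h-1-D')E(x')}\Big)^2\le(h-D')E(x).$$

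If $u\notin S$, then $x=x'$. The derivative of $y^2/(y+t)$ in $y$ is at most one, so $D_h(S)\le D'+1$. Again (10) follows by induction.

**Several subtrees.** For nonempty $S$, define

$$w_h(S)=\frac1{D_h(S)}-\frac1h=\frac{\ell}{hy}+\frac{|S|-\ell}{y^2}>0.$$

Then (10) is equivalent to

$$E(x)-\frac{\sigma(x)^2}h\ge\frac{\sigma(x)^2}{h^2w_h(S)}.\tag{11}$$

Split $S$ into its nonempty parts $S_j$ in the sibling subtrees. Let $x^j$ be the corresponding restrictions and $\sigma_j=\sigma(x^j)$. Nodes in different parts have $h_{uv}=h$. By (9), the one-subtree case and Cauchy–Schwarz,

$$E(x)-\frac{\sigma(x)^2}h=\sum_j\Big(E(x^j)-\frac{\sigma_j^2}h\Big)\ge\sum_j\frac{\sigma_j^2}{h^2w_h(S_j)}\ge\frac{\sigma(x)^2}{h^2\sum_jw_h(S_j)}.$$

Let $S_1$ contain a longest chain of $S$. Then $w_h(S_1)=\ell/(hy)+(|S_1|-\ell)/y^2$. Every other part has its own value $y_j$ with $y\le y_j\le h$, so $w_h(S_j)\le|S_j|/y_j^2\le|S_j|/y^2$. Summing gives $\sum_jw_h(S_j)\le w_h(S)$. This proves (11) and completes the induction.

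**The bound on $\Gamma$.** Take $h=H$. Since $w_H(S)\le1/D$, equations (9) and (11) give

$$\Big\|\sum_vx_v\nu_v\Big\|^2\ge\frac{D\,\sigma(x)^2}{H^2}.$$

Also $\|x\|^2\ge\sigma(x)^2/|S|$. Insert both inequalities in (5) and maximize over $\sigma(x)$. □

### A.6 PROOF OF LEMMA 3.6

Choose a block size

$$s=\begin{cases}2,&p\ge1/4,\\ \min\{\lfloor B/2\rfloor+1,\ \lfloor1/(2p)\rfloor\},&p<1/4.\end{cases}$$

In both cases $s\ge2$ and $s-1\le B/2$. Before each batch is answered, divide it into blocks of size $s$, ignoring a remainder of at most $s-1$ nodes. There are at most $b/B$ batches, so there are at least $b/(2s)$ blocks.

A *path* is either empty or consists of a node and all its ancestors. Call a block *broken* if its answered part differs from its intersection with every path. We bound the probability of this event conditional on all earlier bits.

**Case $p\ge1/4$.** A block $\{u,v\}$ with $u\prec v$ is broken if only $v$ is answered. A block of two incomparable nodes is broken if both are answered. The probability is therefore at least $p\min\{p,1-p\}\ge p(1-p)/3$. Multiplying by $b/(2s)$ gives at least $pb\kappa/12$.

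**Case $p<1/4$.** A nonempty intersection of a block with a path is determined by its deepest node, so there are at most $s$ such intersections. Each equals the answered part with probability at most $p(1-p)^{s-1}$. The answered part is empty with probability $(1-p)^s$. The block is therefore broken with probability at least

$$\Pr[\mathrm{Bin}(s,p)\ge2]\ge\binom s2p^2(1-p)^{s-2}\ge\frac{s(s-1)p^2}4,$$

where we used $sp\le1/2$. We have $\lfloor B/2\rfloor\ge B/3$, and $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$. Hence $(s-1)p\ge\min\{pB/3,1/6\}\ge\kappa/6$. Multiplying the probability by $b/(2s)$ gives at least $pb\kappa/48$.

**From broken blocks to lost value.** Reveal the first $\lceil b/(2s)\rceil$ blocks in order. In either case, the number that are broken stochastically dominates a binomial variable with mean at least $pb\kappa/48$. Uniformly over policies, with probability $1-o(1)$, there are at least $pb\kappa/48-o(b)$ broken blocks and $|A|=H+o(b)$.

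On this event, take a longest chain in $A$, of size $\ell$, and let $P$ be the path ending at its deepest node. Maximality gives $|P\cap A|=\ell$. Every broken block contains a node of $A\setminus P$ or of $P\setminus A$. Since the blocks are disjoint and $|P|\le H$,

$$W:=H+|A|-2\ell\ge|A\setminus P|+|P\setminus A|\ge\frac{pb\kappa}{48}-o(b).$$

The quantity $D$ of Lemma 3.5 then satisfies

$$D=\frac{(W+H-|A|)^2}{4W}\ge\frac W4+\frac{H-|A|}2\ge\frac{pb\kappa}{192}-o(b).$$

Since $H=(1+o(1))pb$, Lemma 3.5 gives

$$\Gamma(A)\le\frac{(1+o(1))\,pb}{1+\rho\kappa/192}.$$

The remaining event contributes $o(b)$ to the expectation. □
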